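\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\fbs}{\mathrm{fbs}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PE}{\mathsf{PE}}

\title{Two Claims Suffice: Memory in Prover-Estimator Debate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In prover-estimator debate the estimator reports a joint distribution on a few subclaims, and the protocol then discards everything except one marginal. We ask what is gained by carrying the joint distribution of $k$ claims into the next round. With two carried claims and three claims per step, every statement about $N$ human judgments can be debated with a reward gap within a factor $12$ of the optimum, which is the reciprocal of its fractional block sensitivity. With one carried claim, every constant width can lose a polynomial factor. For uniform debates of constant width and inverse-polynomial gap, the second claim raises the class of decidable languages from $\mathsf{NP}$ to $\mathsf{NEXP}$. We also prove a nearly tight tradeoff between memory, rounds and gap. On a two-thirds majority, a constant gap takes $\Theta(\log N\log\log N)$ rounds with two claims, and $k$ claims shorten the debate by a factor of about $2^k$, down to $O(\log N)$ rounds.
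\end{abstract}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,
 kept/.style={draw,rounded corners,fill=blue!25,minimum size=8mm},
 lost/.style={draw,rounded corners,dashed,minimum size=8mm}]
\node at (0,2.3) {\textbf{Carrying one claim}};
\node[kept] (a) at (0,1.4) {$y$};
\node[lost] (a1) at (-1.5,0) {$y_1$};
\node[kept] (a2) at (0,0) {$y_2$};
\node[lost] (a3) at (1.5,0) {$y_3$};
\draw (a)--(a1) (a)--(a2) (a)--(a3);
\node at (6.5,2.3) {\textbf{Carrying two claims}};
\node[kept] (b) at (6.5,1.4) {$y,\ e_J$};
\node[kept] (b1) at (5,0) {$y$};
\node[kept] (b2) at (6.5,0) {$e_L$};
\node[lost] (b3) at (8,0) {$e_R$};
\draw (b)--(b1) (b)--(b2) (b)--(b3);
\end{tikzpicture}
\caption{On both sides the estimator reports a distribution on three claims and is held to its marginal on the shaded ones. On the right, the prover keeps the disputed claim $y$ in place while narrowing a body of evidence $J$ to one of its halves $L,R$.}
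\end{figure}

\section{Introduction}

A human who supervises an AI system can examine only a few statements at a time, while the correctness of the system's work may rest on a great many. Debate \cite{ICA} bridges this gap by recursion: a disputed claim is replaced by a few simpler ones, and the dispute moves to one of these. Barnes \cite{Barnes} observed that a dishonest debater can defeat this scheme by spreading a flaw over subclaims among which nobody can locate it.

Brown-Cohen, Irving, Piliouras, Chen, Li and Xun \cite{PE} answered with \emph{prover-estimator debate}. The prover splits a claim into $q$ subclaims, where the \emph{width} $q$ is a constant. The estimator reports a joint distribution on their truth values, and the prover bets against one marginal. If each of $d$ steps is $\rho$-stable, meaning that its fractional block sensitivity is at most $\rho$, then a correct answer earns about $\rho^{-d}$ more than an incorrect one. Li, Xun, Chen and Brown-Cohen \cite{FBS} obtained this gap in the worst case, and showed that it is optimal for a given tree with distinct leaves.

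The factor $\rho^d$ measures the argument, which can be far less stable than its conclusion. Take the example used in both papers: most of $N$ studies support a drug, and in fact two thirds do. This conclusion has fractional block sensitivity $4$. Yet every way of arguing for it in steps of constant width gives these protocols a gap of only $N^{-\Omega(1)}$ (Theorem~\ref{thm:lower}).

\paragraph{Our Approach.}
We trace this loss to the last move of each round. The estimator has just described how the subclaims are correlated, and the protocol forgets all of this except one marginal. We let the prover keep $k$ claims instead, and hold the estimator to their joint distribution. The judge still checks one small step per round and makes one judgment at the end, and an honest estimator remains efficient. The question is how the power of debate depends on $k$.

\paragraph{Our Results.}
\begin{enumerate}
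\item \textbf{Two claims suffice.} With $k=2$ and $q=3$, any conclusion of fractional block sensitivity $\rho$ can be debated with gap $1/(12\rho)$. No width, memory or length gives more than $1/\rho$. In the example, the gap improves from $N^{-\Omega(1)}$ to $1/48$.
\item \textbf{Further claims shorten the debate exponentially.} With $k\ge2$ claims, width $2k$ and $s\log N$ rounds, for $s$ above an absolute constant, the best gap in the example is $\Theta(N^{-\alpha})$ for some $\alpha$ with
\[
\exp(-O(k^22^ks))\le\alpha\le\exp(-\Omega(2^ks)).
\]
The limitation holds for every decomposition and every reward schedule.
\item \textbf{From $\mathsf{NP}$ to $\mathsf{NEXP}$.} Uniform debates with constant width and inverse-polynomial gap decide exactly $\mathsf{NP}$ with one claim and exactly $\mathsf{NEXP}$ with two. With two claims, $O(n^a\log n)$ rounds give exactly $\mathsf{NTIME}(2^{O(n^a)})$.
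\end{enumerate}

Our positive results construct new decompositions. They do not repair an arbitrary given decomposition using only the prover's knowledge of its subclaims. They also concern narrow debates specifically: a judge who accepts a single step with $N$ subclaims can reach gap $1/\rho$ by sampling \cite{Aar,FBS}.

\section{Related work}

The closest works are \cite{PE}, \cite{FBS}, and that of Springer and van Wijland \cite{SvW}, who construct the estimator without reference answers and with polynomial dependence on the width. All three recurse on one claim and assume a stable decomposition. Our soundness proof adapts the online-learning argument of \cite{PE}, in the random-iterate form of \cite{SvW}, to $k$ claims. The optimality of $1/\rho$ is the usual duality between fractional block sensitivity and randomized certificates \cite{Aar,GSS,KT}, which \cite{FBS} applied to debate. Doubly-efficient debate \cite{BIP} writes out the whole argument. Chen, Kalai and Xi \cite{CKX} give single-prover proofs for robust oracle computations, without restricting a round to a few yes-or-no claims.

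Our constructions use Valiant's amplification by random formulas \cite{Val}, whose limits were studied by Boppana \cite{Bop}. The uniform version uses probabilistically checkable proofs \cite{BFL,BGHSV} and Sipser's method of error reduction \cite{Sip}. Games in which a prover remembers a few answers are standard in proof complexity \cite{Pud}, and consistent local distributions underlie the Sherali--Adams hierarchy \cite{SA}. Our round lower bound is similar in spirit to lower bounds for the coin problem \cite{BV}, but concerns a different model. The main new ingredients are a two-claim step (Lemma~\ref{lem:gadget}), an entropy argument for the round lower bound (Lemma~\ref{lem:cross}), and a counter that nearly matches it (Lemma~\ref{lem:counter}).

\section{Preliminaries}

We write $\log$ for the base-two logarithm and $t_+=\max(t,0)$. For a list $Y$, the set $\bits^Y$ has one coordinate for each position of $Y$.

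\subsection{Query complexity}

Let $f:\bits^N\to\bits$ be nonconstant, with $N\ge4$, and let $o\in\bits^N$ record the outcomes of $N$ human judgments. A set $S\subseteq[N]$ is a \emph{sensitive block} if $f(o^S)\ne f(o)$, where $o^S$ is $o$ with the bits in $S$ flipped. A \emph{fractional cover} is a vector $t\ge0$ with $\sum_{i\in S}t_i\ge1$ for every sensitive block $S$. The least total weight of a fractional cover is the \emph{fractional block sensitivity} $\fbs_o(f)\in[1,N]$. The least size of a set meeting all sensitive blocks is the \emph{certificate complexity} $C_o(f)$.

In the \emph{majority example}, $6$ divides $N$, the function $f$ is strict majority, and $o$ has $2N/3$ ones. Then $\fbs_o(f)=4$ and $C_o(f)=N/2+1$.

\subsection{Recursive decompositions}

\begin{definition}[Decomposition system]
A \emph{system} consists of a set of claims, a root claim $f$, a subset of \emph{judged} claims, and a set of \emph{legal steps} $(Y,Z,g)$. Here $Y,Z$ are nonempty lists of claims and $g:\bits^Z\to\bits^Y$. Each claim $y$ has a truth value $y^*$, and $g(Z^*)=Y^*$ for every legal step.
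\end{definition}

The judge can recognize legal steps and evaluate judged claims. In the \emph{query system} of $(f,o)$, the claims are all functions $y:\bits^N\to\bits$, with $y^*=y(o)$. The judged claims are the literals. A step is legal if $g(Z(o'))=Y(o')$ for every $o'\in\bits^N$, so legality does not depend on the judgments.

We compare debates with arguments that are written out in full.

\begin{definition}[Derivation]
A \emph{derivation} for a list $Y$ has a size and a set of \emph{surviving} values in $\bits^Y$. It takes one of three forms.
\begin{enumerate}
\item The trivial derivation has size $0$, and all values survive.
\item If $Y$ is a single judged claim, evaluating it is a derivation of size $1$, and only $Y^*$ survives.
\item A legal step $(Y,Z,g)$, together with derivations $D_j$ for any finite family of sublists $Y_j$ of $Z$, is a derivation of size $\max(1,\sum_j\mathrm{size}(D_j))$. The survivors are the values $g(z)$ such that $z_{Y_j}$ survives $D_j$ for all $j$.
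\end{enumerate}
The first two forms have height $0$, and each step adds one to the height. A derivation for $(f)$ \emph{settles the root} if only $f^*$ survives.
\end{definition}

The true value always survives. In a query system, $Y(o')$ survives for every $o'$ that agrees with $o$ on the evaluated literals. Hence a derivation that settles the root has size at least $C_o(f)$.

\section{The $k$-Claim Debate Protocol}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Prover-estimator debate with $k$ claims}

The parameters are the memory $k$, the width $q\ge k$, the number of rounds $d$, and the \emph{prize} $\eta\in(0,1]$. Whatever the prover $A$ receives, the estimator $B$ pays.

\smallskip
\textbf{Initialization.} $A$ announces an answer $a\in\bits$. Then $B$ reports a distribution $p$ for the value of $f$, and $A$ receives $\eta\,p(a)$. The carried list is $Y=(f)$.

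\smallskip
\textbf{Each round.}
\begin{enumerate}
\item $A$ announces a \emph{stake} $\phi:\bits^Y\to[0,1]$.
\item $A$ may stop, and must stop if $d$ steps have been taken. On stopping, $A$ receives $\E_p\phi-\phi(Y^*)$ if $Y$ is a single judged claim, and $\E_p\phi-\max\phi$ otherwise.
\item $A$ gives a legal step $(Y,Z,g)$ with $|Z|\le q$. An illegal step counts as stopping.
\item $B$ reports a distribution $P$ on $\bits^Z$.
\item $A$ receives $\E_p\phi-\E_{z\sim P}\,\phi(g(z))$.
\item $A$ selects a nonempty sublist of $Z$ with at most $k$ claims. It becomes the new $Y$, and the marginal of $P$ on it becomes the new $p$.
\end{enumerate}
\end{minipage}}
\caption{The $k$-claim protocol.}
\label{fig:protocol}
\end{figure}

\subsection{The protocol}

The protocol appears in Figure~\ref{fig:protocol}. Taking $k=1$, prize $\rho^{-d-1}$, and stakes $0$, $\rho^{-j}z$ or $\rho^{-j}(1-z)$ at level $j$ gives the expected payoffs of \cite{PE}. We let the prover choose the stakes, so that our lower bounds cover every schedule with stakes at most $1$. As in \cite{PE}, a prover is a function from transcripts to messages.

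Call the prize $\eta$ \emph{enforceable} if some prover receives at least $\eta$ in total against every estimator. By the soundness statement below, a wrong answer earns essentially nothing. An enforceable prize is therefore the reward gap of the debate.

\begin{theorem}\label{thm:two}
Let $\rho=\fbs_o(f)$, and run the protocol on the query system of $(f,o)$.
\begin{itemize}
\item \textbf{Completeness.} With $k=2$ and $q=3$, the prize $1/(12\rho)$ is enforceable in $O(\log N\log\log N)$ rounds.
\item \textbf{Optimality.} No prize above $1/\rho$ is enforceable, for any $k,q,d$.
\item \textbf{Soundness.} For all $k,q,d$ and $\delta\in(0,1)$, there is a randomized estimator that makes $O(q(d+1)^3/\delta^2)$ black-box calls to the prover and holds every prover to expected payoff at most $\eta\,\1[a=f^*]+\delta$. This part holds in every system.
\end{itemize}
\end{theorem}

The next theorem shows that a short debate with little memory and a large prize can be replaced by a small written argument.

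\begin{theorem}\label{thm:lower}
In any system, suppose that $\eta$ is enforceable with $k$ claims, width $q$ and $d$ rounds. Let $W$ be the least size of a derivation that settles the root, has height at most $d$, and uses steps of width at most $q$.
\begin{enumerate}
\item For every $\ell\ge2$, with an absolute implied constant,
\[
\ln W\le\ell\ln\frac{16}{\eta}+O\!\left(\frac{2^kq^2d}{\ln\ell}\right).
\]
\item If $k=1$, then $W\le(1/\eta)^{O_q(1)}$, regardless of $d$.
\end{enumerate}
\end{theorem}

Part 2 serves only as a baseline, and we do not optimize its exponent. Part 1 is nearly tight in all parameters at width $2k$.

\begin{theorem}\label{thm:upper}
Let $\rho=\fbs_o(f)$, let $k\ge2$ and $s\ge1$ be integers, and put $\alpha=2^{-s2^k/8}$. In the query system of $(f,o)$, the prize $N^{-\alpha}/(48\rho)$ is enforceable with $k$ claims, width $2k$ and $O(s\log N)$ rounds. The implied constant is absolute.
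\end{theorem}

Query systems place no bound on the complexity of a claim, so we also give a uniform result. Following \cite{PE}, the judge may read bits of an \emph{implicit proof} $\pi$, which is fixed by questioning the prover outside the debate.

\begin{definition}
A \emph{uniform system} for a language $L$ assigns a system to each input $x\in\bits^n$ and implicit proof $\pi$, subject to three conditions.
\begin{enumerate}
\item Claims are strings of length $\poly(n)$. The root, the judged claims and the legal steps depend only on $x$ and are recognizable in polynomial time.
\item The value of a judged claim is computable in time $\poly(n)$ with random access to $\pi$.
\item The root is true only if $x\in L$.
\end{enumerate}
We say $L\in\PE_k[d]$ if there are such a system and a constant width for which every $x\in L$ has a $\pi$ that makes the root true and a prize $1/\poly(n)$ enforceable with $k$ claims in $O(d(n))$ rounds.
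\end{definition}

\begin{theorem}\label{thm:uniform}
We have $\PE_1[\poly]=\mathsf{NP}$. For all integer constants $k\ge2$ and $a\ge1$,
\[
\PE_k[n^a\log n]=\mathsf{NTIME}\bigl(2^{O(n^a)}\bigr),
\qquad\text{and hence}\qquad\PE_k[\poly]=\mathsf{NEXP}.
\]
Two claims, width $3$ and prize $1/2$ suffice.
\end{theorem}

\subsection{Consequences for training with narrow debates}

Consider the majority example at width $2k$, where $W>N/2$. Given $s\log N$ rounds, take $\ln\ell$ to be a large multiple of $k^22^ks$ in Theorem~\ref{thm:lower}. The last term is then at most $\frac12\ln W$, so $\eta\le16W^{-1/(2\ell)}$. Together with Theorem~\ref{thm:upper}, this gives the tradeoff stated in the introduction.

Now take $\ell=\Theta((\log N)^{1/4})$ in Theorem~\ref{thm:lower} and $s=\lceil2^{3-k}\log\log N\rceil$ in Theorem~\ref{thm:upper}. The number of rounds needed for a small constant gap lies between
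\[
\Omega\!\left(\frac{\log N\log\log N}{k^22^k}\right)
\qquad\text{and}\qquad
O\!\left(\log N+\frac{\log N\log\log N}{2^k}\right).
\]
The lower bound holds even for gap $2^{-\sqrt{\log N}}$. The same choice of $\ell$ shows that the length in Theorem~\ref{thm:two} is optimal for any constant memory and width. For a constant gap in $O(\log N)$ rounds at width $2k$, it is necessary and sufficient to carry $(1\pm o(1))\log\log\log N$ claims.

Total payoffs have magnitude at most $d+2$. Rescaling them to $[-1,1]$ therefore costs only a polylogarithmic factor in Theorem~\ref{thm:two}.

\section{Technical Overview}

\paragraph{Strategies as trees of stakes.}
By minimax, a prover that enforces a prize corresponds to a tree in which each stake is at most an average of its children's stakes. A stake on $k$ claims takes at most $2^k$ values. The prover is thus trying to pass an average up a tree while rounding it down to $2^k$ values at every node.

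\paragraph{Completeness via a standing claim.}
Let $y$ say that at least two of $Q$ true claims hold. If the estimator denies $y$, then it must deny a $1-1/Q$ fraction of them. A single step of width $Q$ therefore loses very little. With two claims the prover can imitate this step exactly at width $3$. It keeps $y$, together with the claim that some member of a set $J$ holds, and halves $J$ in each round. A random formula of depth $\log N$ built from these gates certifies $f$. With $Q=(j+1)^2$ at level $j$, the losses multiply to at most $2$.

\paragraph{A lower bound via entropy.}
The \emph{profile} of a stake records how large it can still be after reading the best derivation of size $u$. At the leaves the profile vanishes from $u=1$ on, and at the root it stays near $\eta$ until $u=W$. It must therefore cross $\log W$ scales, and for a constant prize it can lose only about $1/\log W$ of its height at a typical scale. In one round the profile advances only near its $2^k$ jumps. Where it does advance, a constant fraction of the drop stays behind. So a typical scale has to be swept about $\log\log W$ times. Different branches of the tree may behave very differently, and we handle this with a convex, entropy-like potential.

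\paragraph{Using the extra values.}
With two claims, the part of the drop left behind is lost. With $k$ claims the prover can track about $2^k$ trailing scales. We move the trailing parts twice as fast as the front, so their weights decay geometrically and only the last one is lost.

\section{Discussion and Open Problems}

\paragraph{Theoretical.}
At width $2k$ our bounds on the number of rounds differ by a factor $k^2$, and we do not know the tradeoff at width $k+1$ for large $k$. A broader question concerns the prover's knowledge. Our honest prover needs a fractional cover in Theorem~\ref{thm:two} and a probabilistically checkable proof in Theorem~\ref{thm:uniform}. Suppose that it knows only the gate values of a given circuit with shared subclaims. For which circuits do a few carried claims recover the stability of the conclusion?

\paragraph{Empirical.}
The two-claim step suggests a small change to debate experiments. Keep the disputed claim in the estimator's question, and ask how likely each piece of evidence is to hold if that claim is false. Our formulas are artificial, so experiments would be needed to learn whether natural arguments benefit.

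\appendix

\section{Proof of Theorem~\ref{thm:two}}

\subsection{Soundness}

Consider a debate with carried lists $Y_0,\dots,Y_m$, stakes $\phi_0,\dots,\phi_m$, steps $(Y_{t-1},Z_t,g_t)$ and reports $P_t$ on $Z_t$. Put $Z_0=(f)$, and let $P_0$ be the initial report. Define
\[
\psi_0(z)=\eta\,\1[z=a]+\phi_0(z),\qquad
\psi_t(z)=\phi_t(z_{Y_t})-\phi_{t-1}(g_t(z))\quad(t\ge1).
\]
Let $\chi\ge\phi_m(Y_m^*)$ be the amount subtracted on stopping. Regrouping the payments gives
\begin{equation}\label{eq:payoff}
\text{payoff}=\sum_{t=0}^m\E_{P_t}\psi_t-\chi.
\end{equation}
Since $g_t(Z_t^*)=Y_{t-1}^*$, the sum $\sum_t\psi_t(Z_t^*)$ telescopes to $\eta\,\1[a=f^*]+\phi_m(Y_m^*)$. Therefore
\begin{equation}\label{eq:regret}
\text{payoff}\le\eta\,\1[a=f^*]+\sum_{t=0}^m\bigl(\E_{P_t}\psi_t-\psi_t(Z_t^*)\bigr).
\end{equation}

Given the history and a candidate report $P$, the estimator learns the resulting function $\psi_t^P$ from $O(1)$ calls to the prover. Its values lie in a fixed interval of length $2$. The estimator privately runs multiplicative weights on the at most $2^q$ outcomes for $M$ iterations, using the loss $\psi_t^P$ when the current iterate is $P$. It then reports a uniformly random iterate.

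The average regret of multiplicative weights against every outcome is $O(\sqrt{q/M})$, even when each loss depends on the current iterate \cite{FS}. This holds in particular against $Z_t^*$. So for $M=O(q(d+1)^2/\delta^2)$, each term of the sum in \eqref{eq:regret} has conditional expectation at most $\delta/(d+1)$. \qed

\subsection{Stake trees and optimality}

Throughout the appendices, $c=2^q+1$.

\begin{definition}
A \emph{stake tree} is a finite rooted tree with nodes labelled $(Y,\phi)$, where $|Y|\le k$ and $\phi:\bits^Y\to[0,1]$. At a leaf, either $\phi=0$, or $Y$ is a single judged claim and $\phi(z)=\1[z\ne Y^*]$. An internal node has a legal step $(Y,Z,g)$ with $|Z|\le q$, at most $c$ children $(Y_j,\phi_j)$ on sublists of $Z$, and weights $w_j\ge0$ summing to $1$, such that
\begin{equation}\label{eq:tree}
\phi(g(z))\le\sum_jw_j\phi_j(z_{Y_j})\qquad\text{for all }z\in\bits^Z.
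\end{equation}
\end{definition}

By induction, $\phi(Y^*)=0$ at every node. A $\rho$-stable decomposition gives a stake tree with $k=1$: use the stake $\rho^{-j}\1[z\ne y^*]$ at level $j$, and normalized fractional covers as weights. Thus Theorem~\ref{thm:lower}(2) also bounds the guarantee $\rho^{-d}$ of \cite{FBS}.

\begin{lemma}\label{lem:normal}
Consider stake trees of height at most $d$ with root $((f),\phi)$. If one of them has $\phi(1-f^*)\ge\eta$, then $\eta$ is enforceable in $d$ rounds. Conversely, if $\eta$ is enforceable in $d$ rounds, then for every $\eta'<\eta$ one of them has $\phi(1-f^*)\ge\eta'$.
\end{lemma}

\begin{proof}
Given a tree, the prover answers $f^*$ and follows its stakes and steps. After a report $P$ it moves to a child maximizing $\E_P\phi_j$, and it stops at a leaf. In \eqref{eq:payoff}, the term $t=0$ is at least $\eta$, the other terms are nonnegative by \eqref{eq:tree}, and $\chi=0$.

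For the converse, let $\mathrm{val}_t(Y,p)$ be the supremum of $\E_p\phi$ over roots $(Y,\phi)$ of stake trees of height at most $t$. We show by induction that, from the state $(Y,p)$ with $t$ steps left, the estimator can hold the remaining payoff to $\mathrm{val}_t(Y,p)$.

If the prover stops, it receives at most $\Pr_p[z\ne Y^*]$ at a judged claim and at most $0$ elsewhere. These are the values of the two kinds of leaf.

Suppose instead that it announces $\phi$ and a step $(Y,Z,g)$. Let $\mathcal G$ be the convex hull of the functions $z\mapsto\phi'(z_{Y'})$, where $Y'$ is a sublist of $Z$ and $(Y',\phi')$ is the root of a stake tree of height at most $t-1$. By induction and the minimax theorem, the estimator can hold the remaining payoff to
\[
\E_p\phi+\min_P\sup_{\psi\in\mathcal G}\E_P[\psi-\phi\circ g]
=\E_p\phi+\sup_{\psi\in\mathcal G}\mu_\psi,
\qquad\mu_\psi=\min_z\bigl(\psi(z)-\phi(g(z))\bigr).
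\]
Fix $\psi\in\mathcal G$. We have $\mu_\psi\le0$ because $\psi(Z^*)=0$. Hence $\tilde\phi=(\phi+\mu_\psi)_+$ takes values in $[0,1]$, and $\tilde\phi\circ g\le\psi$. By Carath\'eodory's theorem, $\psi$ is a convex combination of at most $c$ generators of $\mathcal G$. So $(Y,\tilde\phi)$ is the root of a stake tree of height at most $t$, and $\E_p\phi+\mu_\psi\le\E_p\tilde\phi\le\mathrm{val}_t(Y,p)$. This completes the induction.

Finally, let the estimator open with the point mass on $1-a$. The total payoff is at most the supremum of $\phi(1-a)$ over the trees in the statement. This supremum is therefore at least $\eta>0$, which also forces $a=f^*$.
\end{proof}

\begin{proof}[Proof of optimality]
Take a stake tree with $\phi(1-f^*)\ge\eta'>0$, and walk down from its root according to the weights. Let $t_i$ be the probability of ending at a nonzero leaf on coordinate $i$, so that $\sum_it_i\le1$. For a sensitive block $S$, apply \eqref{eq:tree} at $z=Z(o^S)$ throughout the tree. This gives $\eta'\le\sum_{i\in S}t_i$. Thus $t/\eta'$ is a fractional cover, and $\rho\le1/\eta'$. Now let $\eta'\to\eta$.
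\end{proof}

\subsection{Completeness}

Say that a claim $y$ is \emph{$\lambda$-supported at height $d$} if $((y),\lambda(1-z))$ is the root of a stake tree of height at most $d$ with $k=2$ and $q=3$.

\begin{lemma}[Two-claim step]\label{lem:gadget}
Let $Q\ge2$, and let $e_1,\dots,e_Q$ be $\lambda$-supported at height $d$. Then the claim $y$ that at least two of them hold is $(1-1/Q)\lambda$-supported at height $d+1+\lceil\log Q\rceil$.
\end{lemma}

\begin{proof}
For nonempty $J\subseteq[Q]$ put $e_J=\bigvee_{i\in J}e_i$. Give the list $(y,e_J)$ the stake
\[
\phi_J(z_0,z_1)=\lambda(1-z_0)\Bigl(1-\frac{z_1}{|J|}\Bigr).
\]
The first step passes from $(y)$ to $(y,e_{[Q]})$, with $g$ the first projection. It satisfies \eqref{eq:tree} because $(1-1/Q)\lambda(1-z_0)\le\phi_{[Q]}(z_0,z_1)$.

If $|J|\ge2$, split $J$ into parts $L,R$ whose sizes differ by at most one. Take $Z=(y,e_L,e_R)$ and
\[
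g(z_0,z_1,z_2)=\bigl(z_0\vee(z_1\wedge z_2),\ z_1\vee z_2\bigr).
\]
This step is legal, since $e_L\wedge e_R$ implies $y$. We claim that
\[
\phi_J(g(z))\le\frac{|L|}{|J|}\phi_L(z_0,z_1)+\frac{|R|}{|J|}\phi_R(z_0,z_2).
\]
The left side vanishes unless $z_0=0$ and $z_1+z_2\le1$. In that case both sides equal $\lambda(1-(z_1+z_2)/|J|)$.

A part that is a singleton $\{i\}$ has $\phi_{\{i\}}(z_0,z_1)\le\lambda(1-z_1)$. For such a part we use the given tree for $e_i$ as the child.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
Let $h\ge1$, let $Q\in\{2,3,\dots,\infty\}$, and put $Q_j=\min(Q,(j+1)^2)$. There are a number $\lambda\ge(1-1/Q)^h/(12\rho)$ and a random claim $G$ with the following properties.
\begin{enumerate}
\item $G$ is always $\lambda$-supported at height $\lceil\log(5N)\rceil+h(1+\lceil\log Q_h\rceil)$.
\item For each sensitive block $S$ of $f$, we have $\Pr[G(o^S)=1]\le\exp(-2^h)$.
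\end{enumerate}
\end{lemma}

\begin{proof}
Let $t$ be an optimal fractional cover, and put $m=\lceil5\rho\rceil\le\min(6\rho,5N)$. A level-$0$ claim is the conjunction of $m$ literals ``judgment $i$ equals $o_i$'', each $i$ being drawn independently with probability $t_i/\rho$. A level-$j$ claim says that at least two of $Q_j$ independent level-$(j-1)$ claims hold. Let $G$ have level $h$.

A conjunction of $m$ true literals is $(1/m)$-supported at height $\lceil\log m\rceil$. To see this, split it into two nearly equal parts, weight the parts by their sizes, and use $1-z_1z_2\le(1-z_1)+(1-z_2)$. Lemma~\ref{lem:gadget} now gives the first property, with
\[
\lambda=\frac1m\prod_{j=1}^h\Bigl(1-\frac1{Q_j}\Bigr)
\ge\frac{(1-1/Q)^h}{6\rho}\prod_{j\ge1}\Bigl(1-\frac1{(j+1)^2}\Bigr)
=\frac{(1-1/Q)^h}{12\rho}.
\]

Let $p_j$ be the probability that a level-$j$ claim holds at $o^S$. Then $p_0\le(1-1/\rho)^m\le e^{-5}$, and $p_j\le\frac12(j+1)^4p_{j-1}^2$ by a union bound over pairs. Using concavity of $\ln$ and $\sum_{j\ge1}2^{-j}(j+1)=3$, we get
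\[
2^{-h}\ln p_h\le-5+\sum_{j\ge1}2^{-j}\ln\frac{(j+1)^4}{2}\le-5+4\ln3-\ln2<-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of completeness]
Take $h=\lceil\log N\rceil$ and $Q=\infty$. There are fewer than $2^N$ sensitive blocks, so some outcome $G$ is false at $o^S$ for every sensitive block $S$. Thus $G(o')=1$ implies $f(o')=f^*$.

It follows that the step from $(f)$ to $(f,G)$ with $g(z_0,1)=f^*$ and $g(z_0,0)=z_0$ is legal. It satisfies $\lambda\1[g(z)\ne f^*]\le\lambda(1-z_1)$. Placing it above the tree for $G$ gives a stake tree of height $O(\log N\log\log N)$, and Lemma~\ref{lem:normal} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Profiles}

Fix $0<\eta'<\eta$ and a stake tree given by Lemma~\ref{lem:normal}. It suffices to prove both bounds with $\eta'$ in place of $\eta$. For a node $x=(Y,\phi)$ and a real number $u>0$, define the \emph{profile}
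\[
v_x(u)=\min_D\ \max\{\phi(z):z\text{ survives }D\}.
\]
The minimum is over derivations for $Y$ of size at most $u$, width at most $q$, and height at most that of $x$. We write $v_j$ for the profiles of the children of $x$, and $K=2^k$. Profiles have the following properties.
\begin{enumerate}
\item[(P1)] $v_x$ is nonincreasing and takes at most $K$ values, all in $[0,1]$.
\item[(P2)] $v_x(u)\le\sum_jw_jv_j(u_j)$ whenever $u\ge\max(1,\sum_ju_j)$.
\item[(P3)] At a leaf, $v_x(u)=0$ for $u\ge1$. At the root, $v_x(u)\ge\eta'$ for $u<W$.
\end{enumerate}
For (P2), join optimal derivations for the children by the step at $x$ and apply \eqref{eq:tree}. The other two properties are immediate from the definitions. By induction, a node of height $t$ has $v_x(c^t)=0$, so
\begin{equation}\label{eq:trivial}
W\le c^d.
\end{equation}

\subsection{One claim}

Let $k=1$ and $\alpha=c^{-3}$. Choose $J\in[c]$ and $\xi\in(0,1)$ uniformly and independently. Set $\beta_J=\xi$, and $\beta_j=(1-\xi)/c$ for $j\ne J$. Then $\sum_j\beta_j\le1$, and we claim that $\Pr[\beta_j<t]\le t^\alpha$ for all $t>0$. For $t\le c^{-2}$, the probability is at most $ct\le\sqrt t$. For $c^{-2}<t<1$, it is at most
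\[
1-\frac{1-t}{c}\le1-\alpha\frac{1-t}{t}\le1+\alpha\ln t\le t^\alpha.
\]

We show by induction that $v_x(u)\le u^{-\alpha}$. This is clear at leaves and for $u\le1$. A stake on one claim vanishes at the truth, so each child has a profile of the form $v_j(u)=\lambda_j\1[u<\tau_j]$. The induction hypothesis gives $\lambda_j\tau_j^\alpha\le1$. For $u>1$, apply (P2) with $u_j=\beta_ju$ and take expectations:
\[
v_x(u)\le\sum_jw_j\lambda_j(\tau_j/u)^\alpha\le u^{-\alpha}.
\]
At the root this gives $\eta'\le W^{-\alpha}$, which proves part 2. \qed

\subsection{Crossing a range of scales}

Put $\Lambda=K(\ln^2c+\ln c+1)=\Theta(2^kq^2)$.

\begin{lemma}[Slow crossing]\label{lem:cross}
Suppose that $\ell\ge2$ and $16(1+\ln(c\ell))\le\sqrt\ell$. Consider a finite tree in which each internal node has at most $c$ children, with nonnegative weights summing to $1$. Let its nodes carry functions $v_x:[1,\infty)\to[0,1]$ that satisfy (P1), and satisfy (P2) for $u_j\ge1$. If $v_x=0$ at every leaf and $v_x(e^{2\ell})\ge1/16$ at the root, then the height is at least $\ell\ln\ell/(32\Lambda)$.
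\end{lemma}

\begin{proof}
Set $b_x=0$ at the leaves. At an internal node set
\[
\bar b=\sum_jw_jb_j,\qquad b_x=\max(v_x,\bar b),
\]
where the $b_j$ belong to the children. Thus $b_x(u)$ is the optimal-stopping value of $v(u)$ along a random walk down the tree. Each $b_x$ is nonincreasing, takes values in $[0,1]$, and dominates $v_x$.

Give $U=[e^\ell,e^{2\ell}]$ the measure $du/u$, which has total mass $\ell$. The hypothesis implies $u/(c\ell)\ge1$ on $U$. For a nonincreasing $b:[1,\infty)\to[0,1]$ and $u\in U$, define
\[
D_b(u)=b\Bigl(\frac u{c\ell}\Bigr)-b(u)+\frac1\ell,\qquad
h_b(u)=b(u)\ln\frac{b(u)}{D_b(u)},\qquad
\Psi(b)=\int_Uh_b(u)\,\frac{du}u,
\]
with $0\ln0=0$. Since $1/\ell\le D_b\le2$, we have $-1\le h_b\le\ln\ell$. The functional $\Psi$ is convex, because $(s,t)\mapsto s\ln(s/t)$ is jointly convex and $D_b$ is affine in $b$. It vanishes at the leaves.

\smallskip
\textbf{The root.} Here $\int_Ub_x\,du/u\ge\ell/16$. Also $\int_UD_{b_x}\,du/u\le\ln(c\ell)+1$, since the two integrals of $b_x$ cancel outside the two end intervals. The log-sum inequality gives
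\begin{equation}\label{eq:root}
\Psi(b_x)\ge\frac\ell{16}\ln\frac{\ell}{16(1+\ln(c\ell))}\ge\frac{\ell\ln\ell}{32}.
\end{equation}

\textbf{One round.} We show that $\Psi(b_x)\le\Psi(\bar b)+\Lambda$ at every internal node. For $\theta>1$, let
\[
E_\theta=\{u\in U:v_x(\theta u)\ne v_x(u)\}.
\]
The function $v_x$ has fewer than $K$ jumps, so $E_\theta$ has measure at most $K\ln\theta$. We divide $U$ into three parts.

\emph{Case 1: $u\notin E_c$.} By (P2),
\[
v_x(u)=v_x(cu)\le\sum_jw_jv_j(u)\le\bar b(u).
\]
So $b_x(u)=\bar b(u)$. Since $b_x\ge\bar b$ everywhere, $D_{b_x}(u)\ge D_{\bar b}(u)$. Hence $h_{b_x}(u)\le h_{\bar b}(u)$.

\emph{Case 2: $u\in E_c\setminus E_{1+1/\ell}$.} Write $u'=u/(c\ell)$. Apply (P2) with budget $u$ for child $j$ and budget $u'$ for each other child:
\[
v_x(u)=v_x(u+u/\ell)\le\bar b(u')-w_j\bigl(b_j(u')-b_j(u)\bigr).
\]
The subtracted terms sum over $j$ to $\bar b(u')-\bar b(u)$. Choosing the largest gives
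\[
v_x(u)\le\bar b(u')-\tfrac1c\bigl(\bar b(u')-\bar b(u)\bigr).
\]
The right side is also at least $\bar b(u)$, so it bounds $b_x(u)$. Write $\beta=\bar b(u)$, $\beta'=b_x(u)$ and $D=D_{\bar b}(u)$. Using $b_x(u')\ge\bar b(u')$, we obtain $D_{b_x}(u)\ge D/c$ and $0\le\beta'-\beta\le D$. Therefore
\begin{align*}
h_{b_x}(u)&\le\ln c+\beta'\ln\frac1D\\
&=\ln c+h_{\bar b}(u)+\beta\ln\frac1\beta+(\beta'-\beta)\ln\frac1D\\
&\le h_{\bar b}(u)+\ln c+\frac2e.
\end{align*}
This case contributes at most $K\ln c\,(\ln c+1)$ to $\Psi(b_x)-\Psi(\bar b)$.

\emph{Case 3: $u\in E_{1+1/\ell}$.} Here $h_{b_x}-h_{\bar b}\le1+\ln\ell\le\ell$, on a set of measure at most $K/\ell$. The contribution is at most $K$.

\smallskip
Adding the three cases and using convexity gives $\Psi(b_x)\le\sum_jw_j\Psi(b_j)+\Lambda$. So $\Psi$ at the root is at most $\Lambda$ times the height, and \eqref{eq:root} finishes the proof.
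\end{proof}

\subsection{Combining the ranges}

Let $C_0$ be a large absolute constant. If $\ell\le C_0\Lambda$, then $\ln\ell=O(q)$, and part 1 follows from \eqref{eq:trivial}. So assume $\ell>C_0\Lambda$. As $\Lambda\ge\max(1,\ln^2c)$, the hypothesis of Lemma~\ref{lem:cross} holds, and
\[
T:=\frac{\ell\ln\ell}{32\Lambda}\ge2.
\]
For an integer $i\ge0$, call a node \emph{$i$-heavy} if $v_x(u)>16^iu^{-1/\ell}$ for some $u>0$. Let $H_i$ be the least height of an $i$-heavy node, or $\infty$ if there is none. By (P3), $1\le H_0\le H_1\le\cdots$. We claim that
\begin{equation}\label{eq:heights}
H_{i+1}\ge H_i+T-1.
\end{equation}

Let $x$ be an $(i+1)$-heavy node of height $H_{i+1}$, with witness $u_1$. Since $v_x\le1$, we have $u_1>16^\ell$, and so $u_0:=e^{-2\ell}u_1>1$. On each path down from $x$, cut the tree at the first node of height below $H_i$. The resulting tree has height at most $H_{i+1}-H_i+1$.

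Put $M=16^iu_1^{-1/\ell}$. The new leaves are not $i$-heavy, so their profiles are at most $e^2M$ on $[u_0,\infty)$. The proper descendants of $x$ are not $(i+1)$-heavy, so their profiles are at most $16e^2M$ there. For $u\ge1$, replace each profile $v$ by
\[
\tilde v(u)=\min\left(1,\frac{(v(u_0u)-e^2M)_+}{16e^2M}\right).
\]
Property (P1) is preserved. So is (P2), because $t\mapsto(t-e^2M)_+$ is convex and nondecreasing, and the minimum with $1$ affects only the root. The new functions vanish at the leaves, and
\[
\tilde v_x(e^{2\ell})\ge\frac{16-e^2}{16e^2}>\frac1{16}.
\]
Lemma~\ref{lem:cross} now gives \eqref{eq:heights}.

Since $T\ge2$, it follows that $H_i>iT/2$. So the root is not $i$-heavy for $i=\lceil2d/T\rceil$. By (P3), $\eta'\le16^{1+2d/T}W^{-1/\ell}$. Taking logarithms,
\[
\ln W\le\ell\ln\frac{16}{\eta'}+64\ln16\cdot\frac{\Lambda d}{\ln\ell}.
\]
This proves part 1. \qed

\section{Proof of Theorem~\ref{thm:upper}}

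Put $h=\lceil\log N\rceil$. We use the inequality $1-t\ge4^{-t}$ for $0\le t\le1/2$.

For $k=2$, repeat the completeness proof with $Q=2^{s+1}$. The height is $O(s\log N)$. The prize is at least $(1-1/Q)^h/(12\rho)$, and $(1-1/Q)^h\ge2^{-h2^{-s}}\ge N^{-\alpha}/2$.

For $k\ge3$ we need an approximate counter with few states.

\begin{lemma}[Counter]\label{lem:counter}
Let $L\ge1$ and $r\ge5$ be integers, and put $\gamma=6/2^r$. There are functions $v_0,\dots,v_{rh}$ from the nonnegative integers to $[0,1]$, each taking at most $4L+1$ values, one of which is $0$, such that
\begin{enumerate}
\item $v_0(u)=\1[u=0]$;
\item $v_{t+1}(u+u')\le\frac12\bigl(v_t(u)+v_t(u')\bigr)$ for all $u,u'$;
\item $v_{rh}(u)\ge\frac12(1-\gamma^L)^h$ for $u<2^h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\sigma>0$ and an integer $j\ge0$, define
\[
\theta_{j,\sigma}(u)=
\begin{cases}\min(1,2^{-j}\lfloor u/\sigma\rfloor)&u<4\sigma,\\1&u\ge4\sigma,\end{cases}
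\qquad
F_{j,\sigma}=\sum_{i=0}^{L-1}\gamma^i\theta_{j,\sigma/2^i},
\qquad
V_{j,\sigma}=(1-F_{j,\sigma})_+.
\]
Each $\theta_{j,\sigma}$ has at most four jumps. So $V_{j,\sigma}$ takes at most $4L+1$ values, and it vanishes for $u\ge4\sigma$. Superadditivity of the floor gives $\theta_{j+1,\sigma}(u+u')\ge\frac12(\theta_{j,\sigma}(u)+\theta_{j,\sigma}(u'))$, and hence
\begin{equation}\label{eq:avg}
V_{j+1,\sigma}(u+u')\le\tfrac12\bigl(V_{j,\sigma}(u)+V_{j,\sigma}(u')\bigr).
\end{equation}

We next show that
\begin{equation}\label{eq:phase}
V_{r,\sigma}\ge(1-\gamma^L)V_{0,2\sigma}.
\end{equation}
The right side vanishes for $u\ge2\sigma$, so fix $u<2\sigma$. Put $\chi_i=\1[u\ge2\sigma/2^i]$, which is $0$ for $i\le0$. Then $F_{0,2\sigma}(u)=\sum_{i=1}^{L-1}\gamma^i\chi_i\le1/2$, so $V_{0,2\sigma}(u)\ge1/2$. Since $3/2^r=\gamma/2$, we have $\theta_{r,\sigma/2^i}(u)\le\frac\gamma2\chi_{i+1}+\chi_{i-1}$. Summing over $i$,
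\[
F_{r,\sigma}(u)\le\sum_{i=1}^{L-1}\bigl(\tfrac12+\gamma\bigr)\gamma^i\chi_i+\tfrac12\gamma^L
\le F_{0,2\sigma}(u)+\tfrac12\gamma^L.
\]
Together with $V_{0,2\sigma}(u)\ge1/2$, this proves \eqref{eq:phase}.

Now set $v_{mr+j}=(1-\gamma^L)^mV_{j,2^m}$ for $m\ge0$ and $0\le j<r$. Property 1 is immediate. Property 2 follows from \eqref{eq:avg}, together with \eqref{eq:phase} when $j=r-1$. Property 3 is the bound $V_{0,2^h}(u)\ge1/2$ shown above.
\end{proof}

Take $L=2^{k-3}$, so that $4L+1\le2^k$. Put $r=s+4$ and $M=2^{rh}$.

\paragraph{The evidence.}
Apply Lemma~\ref{lem:amp} with $Q=\infty$ and $\lceil\log\ln(2M)\rceil$ levels, and draw independent copies $G_1,\dots,G_M$. Each is $\lambda$-supported at height $O(rh)$, with $\lambda\ge1/(12\rho)$. For a sensitive block $S$, each copy holds at $o^S$ with probability at most $1/(2M)$. So at least $N$ copies hold with probability at most $\binom MN(2M)^{-N}\le2^{-N}$. There are fewer than $2^N$ sensitive blocks. We can therefore fix the copies so that fewer than $N$ of them hold at every $o'$ with $f(o')\ne f^*$.

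\paragraph{The claims.}
Place the copies at the leaves of a complete binary tree of height $rh$. Give each node a \emph{score}, which is a function of $o'$. The $i$th leaf has score $1-G_i(o')$. A node of height $t\ge1$ has as its score the largest value of $v_t$ that does not exceed the average score of its children. By induction and property 2, a node of height $t$ with $u$ true copies below it has score at least $v_t(u)$. So whenever $f(o')\ne f^*$, the top score is at least $\tau:=\frac12(1-\gamma^L)^h$.

\paragraph{The stake tree.}
Encode the score of each internal node by $k$ claims, reading unused codes as score $0$. Represent the $i$th leaf by $G_i$, and attach the tree that supports it. At each node use $\lambda$ times the score as the stake. A node's code is a function of its children's codes, which gives a legal step of width at most $2k$. Inequality \eqref{eq:tree} holds with weights $\frac12,\frac12$.

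Above the top node, add a step from $(f)$ to the list consisting of $f$ and the top code. Its map returns $f^*$ if the score is below $\tau$, and returns the first coordinate otherwise. This step is legal, and it satisfies \eqref{eq:tree} for the root stake $\lambda\tau\,\1[z\ne f^*]$. The total height is $O(s\log N)$.

Finally, $\gamma\le2^{-s-1}$ gives $\gamma^L\le\alpha/2$. Hence
\[
\lambda\tau\ge\frac{2^{-\alpha h}}{24\rho}\ge\frac{N^{-\alpha}}{48\rho},
\]
and Lemma~\ref{lem:normal} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:uniform}}

\paragraph{From debates to nondeterministic time.}
Let $L\in\PE_k[d]$ with $d\le\poly(n)$. A derivation of size $W$ and height $O(d)$ has $O((d+1)W)$ nontrivial nodes. A nondeterministic machine can guess such a derivation together with the bits of $\pi$ that the judge reads. In time $\poly(n,W)$ it checks that these bits are consistent, that the steps are legal, and that only the value $1$ survives at the root. If the checks pass, the root is true for any $\pi$ extending the guessed bits, so $x\in L$.

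For $x\in L$, Theorem~\ref{thm:lower} bounds the size needed. If $k=1$, part 2 gives $W\le\poly(n)$, so $L\in\mathsf{NP}$. If $k$ is any constant and $d=n^a\log n$, part 1 with $\ell=\sqrt n$ gives $\ln W=O(\sqrt n\log n+n^a)=O(n^a)$.

\paragraph{From nondeterministic time to debates.}
For $L\in\mathsf{NP}$, let the root be the judged claim that $\pi$ begins with a witness. For $L\in\mathsf{NTIME}(2^{O(n^a)})$ we use two published results.
\begin{itemize}
\item \cite{BGHSV} There is a verifier for $L$ with random access to a proof $\pi$ that uses $R=O(n^a)$ random bits and $\poly(n)$ time. If $x\in L$, it always accepts some $\pi$. If $x\notin L$, it accepts each $\pi$ with probability at most $1/2$.
\item \cite{GUV} For all $m\ge2R$ there is a polynomial-time map $\mathrm{Ext}:\bits^m\times\bits^{O(\log m)}\to\bits^R$ with the following property. For any source of min-entropy at least $2R$ and an independent uniform seed, the output is within total variation distance $1/4$ of uniform.
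\end{itemize}

Put $h=2R$, let $Q$ be the least power of two with $Q\ge2h$, and put $m=h\log Q$. Identify $\bits^m$ with the leaves of the complete $Q$-ary tree of height $h$. The leaf $\sigma$ is the judged claim that the verifier accepts with randomness $\mathrm{Ext}(\sigma,\omega)$ for every seed $\omega$. It can be evaluated in polynomial time. Each internal node is the claim that at least two of its children hold. We add the claims $e_J$ of Lemma~\ref{lem:gadget} for dyadic intervals $J$, and declare legal exactly the steps used in that lemma. These claims have names of polynomial length, and the steps are recognizable in polynomial time.

If the root is true, then at least $2^h$ leaves are true. The uniform distribution on them has min-entropy at least $2R$, and the extracted string is always accepted. So a uniform string is accepted with probability at least $3/4$, and $x\in L$. Thus we have a uniform system for $L$.

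If $x\in L$, some $\pi$ makes every leaf true. Applying Lemma~\ref{lem:gadget} at each of the $h$ levels shows that the root is $(1-1/Q)^h$-supported at height $h(1+\log Q)=O(n^a\log n)$. Since $(1-1/Q)^h\ge1/2$, Lemma~\ref{lem:normal} shows that the prize $1/2$ is enforceable with two claims and width $3$. \qed

\end{document}
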